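\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Diff}{\mathrm{Diff}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\thr}{\lfloor 3d/2\rfloor}
\newcommand{\bD}{\boldsymbol{D}}

\title{On the Sharp Threshold and Optimal Stability for Recovering\\ Transport Maps and Vector Fields from Finitely Many Densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
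We determine how many densities are needed to recover a diffeomorphism $f$ from the pushforwards $f_\#\rho_j$, or a vector field $v$ from the divergences $\dv(\rho_jv)$, and how stable the recovery is. Botvinick-Greenhouse and Yang proved uniqueness on a closed $d$-manifold for a $C^1$-open and dense set of $m$-tuples when $m\ge 2d+2$. We show that, for $d\ge2$, their conclusion holds if and only if $m\ge\thr$. For every $m$ and $\ell$, we then find the best H\"older stability exponent that is valid on a $C^\ell$-open and dense set of tuples. It is the same for maps and for vector fields, and when it exists it is one of $1/2$, $4/7$, $3/5$, $2/3$ and $1$. The threshold and the exponents do not change when the densities are consecutive snapshots of a single trajectory, and no embedding assumption is needed in that case. The proofs use conservation of mass to carry information across the singularities of the density ratios. We give applications to Wasserstein losses and to inverse problems for continuity equations.
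\end{abstract}

\section{Introduction}\label{sec:intro}

In generative modeling and in the study of evolving populations, a map or a velocity field is often learned from distributions, with no record of which point moved where \cite{flows,schiebinger}. One pair of distributions leaves the map undetermined, because it can be composed with any map that preserves the source measure. This ambiguity has been analyzed for unpaired translation and for latent variable models \cite{moriakov,xi}. Shrestha and Fu \cite{shrestha} showed that matching several pairs removes it under a diversity condition on the distributions. For uniformly elliptic diffusions, Yu and Li \cite{yuli} recently proved identifiability from a whole time interval of marginals, for a comeager set of initial laws.

The work closest to this paper is that of Botvinick-Greenhouse and Yang \cite{BY}, and we adopt their setting. Let $M$ and $N$ be closed $d$-dimensional Riemannian manifolds, and let $\rho_1,\dots,\rho_m$ be positive $C^1$ probability densities on $M$. As in \cite{BY}, \emph{generic} means open and dense. Their main theorem \cite[Theorem~3.1]{BY} says that for $m\ge2d+2$ and a generic tuple, the measures $f_\#\rho_j$ determine a diffeomorphism $f:M\to N$, and the functions $\dv(\rho_jv)$ determine a vector field $v$. Their idea, which we use throughout, is that Jacobians cancel in the ratios $\rho_j/\rho_m$. By Whitney's theorem these ratios generically embed $M$. They note that the bound need not be optimal, and in a planar experiment they recover a vector field from three densities. This leaves the following question.
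\begin{enumerate}
\item[(Q1)] \textit{What is the least $m$ for which recovery is unique on a generic set of $C^1$ densities?}
\end{enumerate}

The ratios give $m-1$ equations for $d$ unknowns at each point, so one might expect $d+1$. This is wrong in every dimension $d\ge4$. Theorem~\ref{thm1} shows that on every closed manifold of dimension $d\ge2$ the answer is
\[
m=\thr .
\]
At this value the ratio map need not be injective, or even an immersion, but generically its differential has a kernel of dimension at most one. Points can then only slide along curves, and conservation of mass rules out the sliding. With fewer densities, two-dimensional kernels occur persistently. Near such a point a $C^1$-small change of the densities makes room for a vortex that none of them detects.

Stability estimates are posed as future work in \cite{BY}. They are the subject of our second question.
\begin{enumerate}
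\item[(Q2)] \textit{For generic $C^\ell$ densities, which power of the error in the data bounds the error in the map or vector field?}
\end{enumerate}

Theorem~\ref{thm2} gives the optimal power for all $d\ge2$, $m$ and $\ell$, with errors in the uniform norm and an a priori $C^1$ bound on the unknown. The answer is shown in Table~\ref{tab:exponents}.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.15}
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Number of densities} & $\ell=1$ & $\ell=2$ & $\ell\ge3$\\ \hline
$m\le d$ & none & none & none\\
$d<m<\thr$ & none & $1/2$ & $1/2$\\
$m=\thr$ & $1/2$ & $1/2$ & $3/5$\\
$\thr<m\le2d$ & $1/2$ & $2/3$ & $2/3$\\
$m>2d$ & $1$ & $1$ & $1$\\ \hline
\end{tabular}
\caption{The best H\"older exponent on a generic set of $C^\ell$ densities. ``None'' means that uniqueness holds on no generic set. The case $(d,m)=(3,4)$ is an exception: the exponent is $1/2$ for $\ell\le3$ and $4/7$ for $\ell\ge4$.}
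\label{tab:exponents}
\end{table}

Densities are often observed along one trajectory, so that $\rho_j=(h^{j-1})_\#\rho_1$ for a diffeomorphism $h$. For such data, \cite[Theorem~3.3]{BY} proves uniqueness when $m\ge2d+2$, assuming that $(\rho_1/h_\#\rho_1,h)$ belongs to the set given by Takens' embedding theorem. That assumption is not shown there to be generic in $(\rho_1,h)$.
\begin{enumerate}
\item[(Q3)] \textit{What are the answers to \textup{(Q1)} and \textup{(Q2)} for a generic pair $(\rho_1,h)$?}
\end{enumerate}

Theorem~\ref{thm3} shows that both answers stay the same, including their optimality.

All our lower bounds concern open and dense sets. They say that identifiability, or a given rate, can be destroyed by arbitrarily small perturbations throughout an open set of data. They do not say that failure is typical in the sense of category or measure. They are therefore consistent with probabilistic embedding theorems \cite{BGS}, in which any number of observables greater than $d$ typically gives injectivity almost everywhere.

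Section~\ref{sec:prelim} fixes notation and recalls the classical tools. Section~\ref{sec:results} states the main results, and Section~\ref{sec:applications} gives applications. The proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

We introduce the function spaces in Section~\ref{subsec:spaces}, record identities for pushforwards in Section~\ref{subsec:push}, and state the topological tools in Section~\ref{subsec:tools}.

\subsection{Function Spaces}\label{subsec:spaces}

Throughout, $M$ and $N$ are diffeomorphic smooth compact Riemannian manifolds without boundary, of dimension $d\ge2$. They need not be connected. We embed them isometrically in a Euclidean space, where differences of points and norms of maps and vector fields are taken. Smooth means $C^\infty$, and $\ell\ge1$ is an integer.

As in \cite{BY}, $D^\ell_+(M,\R^m)$ is the space of $m$-tuples of positive $C^\ell$ probability densities, $\Diff^\ell(M,N)$ is the space of $C^\ell$ diffeomorphisms, and $\mathfrak X^\ell(M)$ is the space of $C^\ell$ vector fields. Each has the $C^\ell$ topology, in which its smooth elements are dense. We write $\Diff^1_L(M,N)$ for the set of $f$ with $\|df\|_\infty\le L$ and $\|d(f^{-1})\|_\infty\le L$. The Jacobian of a map $F$ on $M$ is $J_F=\det(dF^*dF)^{1/2}$. The letters $c$ and $C$ denote positive constants that may change from line to line.

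\subsection{Pushforward Measures and Density Ratios}\label{subsec:push}

We identify a density with its measure and set $(f_\#\rho)(B)=\rho(f^{-1}(B))$. For $C^1$ diffeomorphisms $f,g$ and $\phi=g^{-1}\circ f$, the change of variables formula gives
\begin{equation}\label{eq:cov}
(f_\#\rho)\circ f=\frac{\rho}{J_f},\qquad
\frac{g_\#\rho}{f_\#\rho}\circ f=\frac{(\rho\circ\phi)J_\phi}{\rho}.
\end{equation}
If $\phi_\tau$ is the flow of $v\in\mathfrak X^1(M)$, Liouville's formula gives
\begin{equation}\label{eq:liouville}
\log\frac{(\rho\circ\phi_\tau)J_{\phi_\tau}}{\rho}=\int_0^\tau\frac{\dv(\rho v)}{\rho}\circ\phi_s\,\mathrm ds .
\end{equation}
Put $n=m-1$. To a tuple $(\rho_1,\dots,\rho_m)$ we attach the \emph{ratio map} and the measure
\[
Y=\Big(\log\frac{\rho_1}{\rho_m},\dots,\log\frac{\rho_{n}}{\rho_m}\Big):M\to\R^n,\qquad \mu=\rho_m\,\mathrm dx .
\]
By the product rule,
\begin{equation}\label{eq:div}
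\dv(\rho_jv)=\rho_j\,dY_j(v)+e^{Y_j}\dv(\rho_mv),\qquad 1\le j\le n .
\end{equation}
When $m>d$ we also use the integers
\begin{equation}\label{eq:qk}
q=m-d,\qquad k=\lfloor d/q\rfloor .
\end{equation}

\subsection{Transversality and Degree Theorems}\label{subsec:tools}

The \emph{corank} of $Y$ at $x$ is $\dim\ker dY_x$. The point $x$ is \emph{regular} if the corank is zero, and \emph{singular} otherwise. For $m>d$, the linear maps $\R^d\to\R^n$ of corank $\kappa$ form a submanifold of codimension $\kappa(q-1+\kappa)$ \cite{GG}. For $\kappa=2$ the codimension is $2(q+1)$, and
\begin{equation}\label{eq:count}
2(q+1)>d\quad\Longleftrightarrow\quad m\ge\thr .
\end{equation}
We call a $C^2$ map $Y$ \emph{transverse} if the section $dY$ of $\mathrm{Hom}(TM,\R^n)$ is transverse to each corank stratum.

\begin{theorem}[Parametric transversality \cite{hirsch}]\label{thm:param}
Let $F:P\times X\to Z$ be a smooth submersion of finite-dimensional manifolds, and let $W\subset Z$ be a submanifold. Then $F(p,\cdot)$ is transverse to $W$ for a dense set of $p\in P$.
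\end{theorem}

\begin{theorem}[Poincar\'e--Miranda \cite{kulpa}]\label{thm:PM}
Let $G:\prod_{i=1}^s[a_i,b_i]\to\R^s$ be continuous. If, for each $i$, $G_i\le0$ where $x_i=a_i$ and $G_i\ge0$ where $x_i=b_i$, then $G$ has a zero.
\end{theorem}

In particular, if a smooth map has a zero at which it is a submersion, then every continuous map that is uniformly close to it has a zero nearby.

\begin{theorem}[Kupka--Smale \cite{palis}]\label{thm:KS}
Let $s\ge1$. Smooth diffeomorphisms whose periodic points are all hyperbolic are dense in $\Diff^s(M,M)$. Smooth vector fields whose zeros and closed orbits are all hyperbolic are dense in $\mathfrak X^s(M)$.
\end{theorem}

The next definition is a variant of the condition on periodic points used by Takens \cite{takens}.

\begin{definition}[Admissible map]
A smooth diffeomorphism $h$ of $M$ is \emph{admissible} if it has finitely many points of period at most $2m$, and if at each of them, with minimal period $p$, the map $d(h^p)$ has $d$ distinct eigenvalues, none equal to $1$.
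\end{definition}

Admissible maps are dense in every $\Diff^s(M,M)$. Indeed, a map given by Theorem~\ref{thm:KS} has finitely many orbits of period at most $2m$, and a small perturbation along them separates the eigenvalues.

\section{Main Results}\label{sec:results}

For a tuple $(\rho_1,\dots,\rho_m)$, we measure discrepancies in the data by
\[
\Delta(f,g)=\max_j\|f_\#\rho_j-g_\#\rho_j\|_\infty,\qquad \Delta(v)=\max_j\|\dv(\rho_jv)\|_\infty .
\]
The two uniqueness properties studied in \cite{BY} are the following.
\begin{enumerate}
\item[(K1)] If $f,g\in\Diff^1(M,N)$ and $f_\#\rho_j=g_\#\rho_j$ for all $j$, then $f=g$.
\item[(K2)] If $v,w\in\mathfrak X^1(M)$ and $\dv(\rho_jv)=\dv(\rho_jw)$ for all $j$, then $v=w$.
\end{enumerate}
Their quantitative versions, with exponent $\theta\in(0,1]$, are the following.
\begin{enumerate}
\item[(S1)] For each $L$ there is $C$ such that $\|f-g\|_\infty\le C\Delta(f,g)^\theta$ for all $f,g\in\Diff^1_L(M,N)$.
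\item[(S2)] There is $C$ such that $\|v-w\|_\infty\le C\|v-w\|_{C^1}^{1-\theta}\Delta(v-w)^\theta$ for all $v,w\in\mathfrak X^1(M)$.
\end{enumerate}
The constants may depend on the tuple.

\paragraph{Time-Independent Recovery.} Our first theorem is the sharp form of \cite[Theorem~3.1]{BY}.

\begin{theorem}\label{thm1}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $m\ge\thr$, then \textup{(K1)} and \textup{(K2)} hold on a generic subset of $D^1_+(M,\R^m)$. On this subset \textup{(K1)} holds even for homeomorphisms $f,g$.
\item[(ii)] If $m<\thr$, then smooth tuples that violate both \textup{(K1)} and \textup{(K2)} are dense in some nonempty open subset of $D^1_+(M,\R^m)$. Hence neither property holds on a generic set.
\end{enumerate}
\end{theorem}

For $d=2$ the threshold is three, the number that sufficed in the planar experiment of \cite[Section~6.3]{BY}. On some manifolds, no choice of fewer than $\thr$ densities is robust.

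\begin{proposition}\label{prop:CP}
Let $M=\mathbb{CP}^{2p}$, so that $d=4p$. If $m<3d/2$, then the tuples that violate both \textup{(K1)} and \textup{(K2)} are dense in all of $D^1_+(M,\R^m)$.
\end{proposition}

\paragraph{Optimal Stability.} For $m>d$ and $k$ as in \eqref{eq:qk}, define
\[
\theta_*=\theta_*(d,m,\ell)=
\begin{cases}
\dfrac{k+1}{2k+1}&\text{if }m\ge\thr\text{ and }\ell>k,\\[2mm]
\dfrac12&\text{otherwise.}
\end{cases}
\]

\begin{theorem}\label{thm2}
Suppose that $\ell=1$ and $m\ge\thr$, or that $\ell\ge2$ and $m>d$.
\begin{enumerate}
\item[(i)] Properties \textup{(S1)} and \textup{(S2)} hold with $\theta=\theta_*$ on a generic subset $\bD\subset D^\ell_+(M,\R^m)$.
\item[(ii)] If $\theta_*<1$, then smooth tuples that violate both \textup{(S1)} and \textup{(S2)} for every $\theta>\theta_*$ are dense in some nonempty open subset of $D^\ell_+(M,\R^m)$.
\end{enumerate}
\end{theorem}

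The excluded values of $(m,\ell)$ admit no generic uniqueness, by Theorem~\ref{thm1}(ii) and Lemma~\ref{lem:fields}(d) below. The integer $k$ has a geometric meaning. It is the largest number of consecutive derivatives of a generic smooth ratio map that can vanish along a curve through a point of corank one.

\paragraph{Time-Dependent Recovery.} Now let the tuple be generated by one density and one map:
\begin{equation}\label{eq:orbit}
\rho_j=(h^{j-1})_\#\rho_1,\qquad 1\le j\le m .
\end{equation}

\begin{theorem}\label{thm3}
Both parts of Theorems~\ref{thm1} and~\ref{thm2} hold for the tuples \eqref{eq:orbit}, with $D^\ell_+(M,\R^m)$ replaced by the space of pairs $(\rho_1,h)\in D^\ell_+(M,\R)\times\Diff^{\ell+1}(M,M)$, where $\ell=1$ for Theorem~\ref{thm1}. Moreover, for every admissible $h$, the densities $\rho_1$ for which $(\rho_1,h)$ lies in the generic set of part \textup{(i)} form a generic subset of $D^\ell_+(M,\R)$.
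\end{theorem}

\section{Applications to Learning from Distributions}\label{sec:applications}

We give one consequence for distribution-matching losses and one for evolution equations.

\subsection{Pushforward-Based Metrics}

For a metric $\mathcal D$ on probability measures, \cite[Corollary~3.4]{BY} introduces
\[
\mathfrak D(f,g)=\sum_{j=1}^m\mathcal D(f_\#\rho_j,g_\#\rho_j).
\]
This is a metric on $\Diff^1(M,N)$ exactly when (K1) holds. Section~4.3 of \cite{BY} asks how it compares with the usual distances between maps. For the Wasserstein distance $W_1$ we obtain the following bound, whose exponent we do not claim to be optimal.

\begin{corollary}\label{cor:W1}
Let $\mathcal D=W_1$, and let the tuple belong to the set $\bD$ of Theorem~\ref{thm2}. For each $L$ there is $C$ such that
\[
\|f-g\|_\infty\le C\,\mathfrak D(f,g)^{\theta_*/(d+2)}
\]
whenever $f,g\in\Diff^2(M,N)$ and their inverses have $C^2$ norm at most $L$.
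\end{corollary}

\subsection{PDE Inverse Problems}

Let $\rho^{(v)}(t)$ solve $\partial_t\rho+\dv(\rho v)=0$ with initial density $\rho_0$. Fix a time step $\tau>0$, and let $t_j=j\tau$. The next result lowers the number of snapshots in \cite[Corollary~4.6(a)]{BY} and replaces its embedding hypothesis by genericity.

\begin{corollary}\label{cor:CE}
Let $m\ge\thr$. For a generic pair $(\rho_0,v)\in D^1_+(M,\R)\times\mathfrak X^2(M)$, the following holds for all $w\in\mathfrak X^2(M)$. If $\rho^{(v)}(t_j)=\rho^{(w)}(t_j)$ for $0\le j\le m$, then $v$ and $w$ have the same time-$\tau$ map. If also $\partial_t\rho^{(v)}(t_j)=\partial_t\rho^{(w)}(t_j)$ for $0\le j<m$, then $v=w$.
\end{corollary}

Two advection-diffusion-reaction operators with the same diffusion and reaction terms differ by $\rho\mapsto\dv(\rho(v-w))$. Hence $\thr$ is also the exact threshold in \cite[Corollary~4.7]{BY}.

\section{Proof of Results}\label{sec:proofs}

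\subsection{Proofs for Section~\ref{sec:results}}

We first define $\bD$ by conditions on the ratio map. Lemmas~\ref{lem:unique}--\ref{lem:stable} show that these conditions are open and give uniqueness and stability. Lemmas~\ref{lem:jets} and~\ref{lem:dense} show that they are dense. Lemmas~\ref{lem:fields} and~\ref{lem:models} supply the counterexamples. We assume $m>d$ up to and including Lemma~\ref{lem:dense}. Note that $\thr>d$.

\begin{definition}
Let $\omega=J_Y/\rho_m$.
\begin{enumerate}
\item[(i)] An \emph{anchor} is a regular point $x$ such that $(Y,\omega)(x')\ne(Y,\omega)(x)$ for all $x'\ne x$.
\item[(ii)] A \emph{box} is an open set with a chart $(y,t)$ onto the product of an open cube in $\R^{d-1}$ and an open interval, where $y$ consists of $d-1$ of the components of $Y$ and $t$ is a smooth function. The level sets of $y$ in the box are its \emph{vertical lines}.
\item[(iii)] The set $\Omega=\Omega(Y)$ consists of the points $x$ that lie in a box whose vertical line through $x$ contains regular points on both sides of $x$.
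\end{enumerate}
\end{definition}

Every point of corank at most one lies in a box. In a box, $\ker dY\subset\R\partial_t$, so a point is regular exactly when $\partial_tY\ne0$. The set $\Omega$ is open and contains all regular points.

Boxes persist under perturbation. If $\tilde Y$ is $C^j$-close to a $C^j$ map $Y$, with $j\ge1$, then $(\tilde y,t)$ is a chart onto any given slightly smaller product, and its inverse is $C^j$-close to that of $(y,t)$. In particular, a compact subset of $\Omega(Y)$ lies in $\Omega(\tilde Y)$ for all $\tilde Y$ that are $C^1$-close to $Y$.

Anchors persist as well. If $x$ is an anchor, then $Y$ and all $C^1$-close maps embed a fixed open neighborhood $U$ of $x$, and $(Y,\omega)(x)$ has positive distance from $(Y,\omega)(M\setminus U)$. So all points near $x$ are anchors for all $C^1$-close tuples.

Consider the following conditions. None is affected by multiplying the $\rho_j$ by positive constants.
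\begin{enumerate}
\item[(A)] Every component of $M$ contains an anchor.
\item[(B1)] $\Omega=M$.
\item[(B2)] $Y$ is $C^2$ and transverse, and $\Omega$ meets each component of $M$ in a connected set.
\item[(B3)] $Y$ is $C^{k+1}$, and each $x$ lies in a box in which $\partial_t^jY(x)\ne0$ for some $1\le j\le k+1$.
\end{enumerate}
We define $\bD\subset D^\ell_+(M,\R^m)$ as the set of tuples that satisfy (A) together with
\begin{equation}\label{eq:D}
\begin{cases}
\text{(B1)}&\text{if }m\ge\thr\text{ and }\ell\le k,\\
\text{(B2)}&\text{if }d<m<\thr\text{ and }\ell\ge2,\\
\text{(B3)}&\text{if }m\ge\thr\text{ and }\ell>k.
\end{cases}
\end{equation}

The first lemma takes the place of the embedding argument of \cite{BY}.

\begin{lemma}\label{lem:unique}
Suppose that \textup{(A)} holds and that $\Omega$ meets each component of $M$ in a connected dense subset. If a homeomorphism $\phi$ of $M$ satisfies $\phi_\#\rho_j=\rho_j$ for all $j$, then $\phi=\id$.
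\end{lemma}

\begin{proof}
The map $\phi$ preserves $\mu$ and each $e^{Y_j}\mu$, so $Y\circ\phi=Y$. Let $F$ be the interior of its set of fixed points.

We first show that anchors lie in $F$. Let $Y$ be injective on an open set $U$. Then it is also injective on $\phi(U)$. For Borel sets $B\subset U$, the area formula gives
\[
\int_B\omega\,\mathrm d\mu=\mathcal H^d(Y(B))=\mathcal H^d(Y(\phi(B)))=\int_{\phi(B)}\omega\,\mathrm d\mu=\int_B\omega\circ\phi\,\mathrm d\mu .
\]
Hence $\omega\circ\phi=\omega$ at regular points, and $\phi$ fixes every anchor. The anchors form an open set, so they lie in $F$.

Next we show that $\partial F\cap\Omega=\emptyset$. Let $x\in\partial F$, so that $\phi(x)=x$. If $x$ were regular, local injectivity of $Y$ would give $x\in F$. Thus $\partial F$ contains no regular point.

Suppose that $x$ lies in a box. There $\mu=a(y,t)\,\mathrm dy\,\mathrm dt$ with $a$ positive and continuous. Put $s(y,t)=\int_{t(x)}^ta(y,t')\,\mathrm dt'$. Then $(y,s)$ is a topological chart in which $\mu$ is Lebesgue measure. On a small connected product neighborhood $V\times I$ of $x$ in this chart, $\phi(y,s)=(y,S(y,s))$, and each $S(y,\cdot)$ is strictly monotone. For every cube $V'\subset V$ and all $s<s'$ in $I$, preservation of measure gives
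\[
\int_{V'}|S(y,s')-S(y,s)|\,\mathrm dy=|V'|\,(s'-s).
\]
By continuity, $S(y,s)=\pm s+b(y)$ with a fixed sign and a continuous function $b$. The sign is $+$, because $V\times I$ meets $F$. Therefore $F\cap(V\times I)=\operatorname{int}\{b=0\}\times I$, and $\partial F$ contains a vertical segment around $x$.

So $\partial F$ meets every vertical line of every box in a relatively open and closed set. A line that contains a regular point must then miss $\partial F$. This proves that $\partial F\cap\Omega=\emptyset$. By connectedness and (A) we get $\Omega\subset F$, and density gives $\phi=\id$.
\end{proof}

Write $\sigma_Y(x)$ for the smallest of the $d$ singular values of $dY_x$. For a transverse map, one can move away from the singular set at a linear rate.

\begin{lemma}\label{lem:escape}
Let $Y^0$ be transverse. There are $s_0,c_0,C>0$ and a $C^2$ neighborhood of $Y^0$ in which every $Y$ is transverse and has the following property. For each $x\in M$ there is a path $\gamma:[0,s_0]\to M$ with
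\[
\operatorname{dist}(\gamma(s),x)\le Cs,\qquad \sigma_Y(\gamma(s))\ge c_0s .
\]
\end{lemma}

\begin{proof}
By compactness it suffices to treat $x$ near a given point $x_0$. If $x_0$ is regular for $Y^0$, constant paths work. Otherwise let $\kappa$ be its corank. In suitable coordinates, after reordering components,
\[
dY=\begin{pmatrix}P&Q\\R&S\end{pmatrix},
\]
where $P$ is invertible of size $d-\kappa$. Put $A_Y=S-RP^{-1}Q$. Block elimination shows that $dY$ and $A_Y$ have the same corank. It also shows that, near $x_0$, $\sigma_Y$ is at least a constant times the smallest singular value of $A_Y$.

Transversality at $x_0$ means that $A_{Y^0}$ is a submersion there. Complete it to a $C^1$ chart $(A_{Y^0},\psi)$. For $Y$ close to $Y^0$ in $C^2$, the map $(A_Y,\psi)$ is still a chart, with a uniformly Lipschitz inverse on a fixed ball. In particular $A_Y$ is a submersion near $x_0$, so $Y$ is transverse there.

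Since $n\ge d$, there is a polar decomposition $A_Y(x)=OH$ with $O^\top O=I$ and $H$ symmetric and positive semidefinite. Let $\gamma(s)$ be the point with coordinates $(O(H+sI),\psi(x))$. All singular values of $O(H+sI)$ are at least $s$, as required.
\end{proof}

\begin{lemma}\label{lem:open}
The set $\bD$ is open, and its elements satisfy the hypotheses of Lemma~\ref{lem:unique}.
\end{lemma}

\begin{proof}
Under (B3) the zeros of $\partial_tY$ on a vertical line are isolated, so (B1) holds. Under (B2) the regular points are dense, by Lemma~\ref{lem:escape}. This proves the second claim.

By compactness and the persistence of anchors and boxes, (A) and (B1) are $C^1$-open, and (B3) is $C^{k+1}$-open. Let $Y^0$ satisfy (B2), and let $M'$ be a component of $M$. The compact set $M'\cap\{\sigma_{Y^0}\ge c_0s_0/2\}$ lies in the connected open set $M'\cap\Omega(Y^0)$, and hence in a compact connected subset $K$ of it. For $Y$ close to $Y^0$ in $C^2$ we have $K\subset\Omega(Y)$, and the paths of Lemma~\ref{lem:escape} that start in $M'$ end in $K$. These paths are regular for $s>0$. So every point of $M'\cap\Omega(Y)$ is joined to $K$ inside $\Omega(Y)$, and $Y$ satisfies (B2).
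\end{proof}

We now make Lemma~\ref{lem:unique} quantitative. For $\phi\in\Diff^1(M,M)$, put
\[
\delta(x)=|\phi(x)-x|,\qquad \Lambda=\|\phi-\id\|_{C^1},\qquad
\varepsilon=2\max_j\Big\|\log\frac{(\rho_j\circ\phi)J_\phi}{\rho_j}\Big\|_\infty .
\]
The function $\delta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for the Riemannian distance. Moreover,
\begin{equation}\label{eq:defect}
|Y_j\circ\phi-Y_j|\le\varepsilon\quad(1\le j\le n),\qquad \mu(\phi(B))\le e^\varepsilon\mu(B)\quad(B\text{ Borel}).
\end{equation}
The next lemma compares the mass that crosses the two ends of a thin vertical tube.

\begin{lemma}\label{lem:tube}
Let $Q$ be a compact product of a cube and an interval in a box. There are $r_0,C>0$ with the following property. Suppose that $\|\delta\|_\infty\le r_0$ and $0<2\varepsilon\le r\le r_0$. Let $x_-,x,x_+\in Q$ lie in this order on a vertical line, with heights differing by at most $\lambda$. Then
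\[
\delta(x)\le C\Big(\delta(x_-)+\delta(x_+)+\Lambda r+\varepsilon+\frac{\varepsilon\lambda}{r}\Big).
\]
\end{lemma}

\begin{proof}
For small $r_0$, all sets below lie in a fixed compact product inside the box. There the chart is bi-Lipschitz, and the density of $\mu$ lies between two positive constants. Write
\begin{equation}\label{eq:eb}
\phi(y,t)=(y+e(y,t),\,t+b(y,t)).
\end{equation}
By \eqref{eq:defect}, $|e_i|\le\varepsilon$ for each $i$. Hence $c\delta-C\varepsilon\le|b|\le C\delta$.

Let $t_-\le t_0\le t_+$ be the three heights, and let $V_r$ be the closed cube with center $y(x)$ and side $2r$. On $V_r\times\{t_0\}$ we have $|b|\ge c\delta(x)-C(\Lambda r+\varepsilon)$. So either $\delta(x)\le C(\Lambda r+\varepsilon)$ and we are done, or $|b|\ge\beta:=c\delta(x)/2>0$ on this face. In the second case $b$ has constant sign on the face. Reversing $t$ and exchanging $x_-$ and $x_+$ if necessary, we may assume that $b\ge\beta$ there.

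On $V_r\times\{t_-\}$ we have $b\le\alpha:=C(\delta(x_-)+\Lambda r)$. We may assume that $\alpha<\beta$. Apply Theorem~\ref{thm:PM} to $\phi$ minus a constant vector, on $V_r\times[t_-,t_0]$. It gives
\[
\phi\big(V_r\times[t_-,t_0]\big)\supset V_{r-\varepsilon}\times[t_-+\alpha,\,t_0+\beta].
\]
By \eqref{eq:defect},
\[
\mu\big(V_{r-\varepsilon}\times[t_-+\alpha,t_0+\beta]\big)\le e^\varepsilon\mu\big(V_r\times[t_-,t_0]\big).
\]
Subtract $\mu(V_{r-\varepsilon}\times[t_-,t_0])$ from both sides. Since $r/2\le r-\varepsilon\le r$, we obtain
\[
(c\beta-C\alpha)\,r^{d-1}\le C\varepsilon\lambda\,r^{d-2}.
\]
Thus $\beta\le C(\alpha+\varepsilon\lambda/r)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{lem:stable}
For every tuple in $\bD$ and every $L$, there is $C$ such that
\[
\|\delta\|_\infty\le C\Lambda^{1-\theta_*}\varepsilon^{\theta_*}\qquad\text{for all }\phi\in\Diff^1_L(M,M).
\]
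\end{lemma}

\begin{proof}
We first claim that $\|\delta\|_\infty\to0$ as $\varepsilon\to0$, uniformly on $\Diff^1_L(M,M)$. By the Arzel\`a--Ascoli theorem, a sequence with $\varepsilon\to0$ has a subsequence that converges uniformly, together with its inverses, to a homeomorphism. The limit preserves each $\rho_j$, so it is the identity by Lemmas~\ref{lem:unique} and~\ref{lem:open}. This proves the claim.

If $\varepsilon=0$, then $\phi=\id$. Otherwise put $\eta=\varepsilon/\Lambda$. We must show that $\delta\le C\Lambda\eta^{\theta_*}$. Since $\delta\le\Lambda$, we may assume that $\eta$ is small. As $\Lambda$ is bounded in terms of $L$, both $\varepsilon$ and $\|\delta\|_\infty$ are then small. Near a regular point $Y$ is bi-Lipschitz, so \eqref{eq:defect} gives
\begin{equation}\label{eq:regular}
\delta\le C\varepsilon\quad\text{on any fixed compact set of regular points.}
\end{equation}

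\emph{Case \textup{(B1)}.} Cover $M$ by finitely many compact products in boxes, each with top and bottom faces made of regular points. Apply Lemma~\ref{lem:tube} with $x_\pm$ on these faces, $\lambda$ constant and $r=\eta^{1/2}$. Together with \eqref{eq:regular}, it gives
\begin{equation}\label{eq:half}
\|\delta\|_\infty\le C\Lambda\eta^{1/2}.
\end{equation}

\emph{Case \textup{(B2)}.} Taylor's formula and \eqref{eq:defect} give $\sigma_Y\delta\le C(\varepsilon+\delta^2)$ on $M$. Given $x$, take the path $\gamma$ of Lemma~\ref{lem:escape}, and put $\xi(s)=\delta(\gamma(s))$. Then
\[
s\,\xi(s)\le C_1\big(\varepsilon+\xi(s)^2\big).
\]
Let $s_1=K\eta^{1/2}$, with the constant $K$ so large that $s_1>2C_1\varepsilon^{1/2}$. For $s\ge s_1$, the inequality excludes the value $\xi(s)=s/(2C_1)$. For small $\eta$ we have $s_1<s_0$ and $\xi(s_0)<s_0/(2C_1)$. By continuity $\xi(s_1)<s_1/(2C_1)$, and the inequality then gives $\xi(s_1)\le2C_1\varepsilon/s_1$. Hence $\delta(x)\le\xi(s_1)+C\Lambda s_1\le C\Lambda\eta^{1/2}$.

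\emph{Case \textup{(B3)}.} If $k=0$, all points are regular and \eqref{eq:regular} suffices. Let $k\ge1$, and put $\lambda=\eta^{1/(2k+1)}$. Since (B1) holds, so does \eqref{eq:half}, and therefore $\|\delta\|_\infty=o(\lambda)$.

By compactness it suffices to consider $x=(y,t)$ in a compact subset of the interior of a product $Q$ on which $|\partial_t^jz|\ge c$, for one component $z$ of $Y$ and one $j\in\{1,\dots,k+1\}$. We use an elementary fact. If a $C^1$ function $G$ has $|G'|\ge a$ on an interval of length $l$, then $|G|\ge al/4$ on the first or the last quarter of the interval. Apply it $j-1$ times on the vertical line through $x$. It yields subintervals $I_-\subset[t-\lambda,t]$ and $I_+\subset[t,t+\lambda]$, of length at least $4^{-k}\lambda$, on which $|\partial_tz|\ge c\lambda^k$.

Let $t_\pm$ be the midpoint of $I_\pm$, and let $x_\pm=(y,t_\pm)$. In the notation \eqref{eq:eb}, $b(x_\pm)=o(\lambda)$, so $t_\pm+b(x_\pm)\in I_\pm$. Consequently
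\[
c\lambda^k|b(x_\pm)|\le\big|z(y,t_\pm+b(x_\pm))-z(y,t_\pm)\big|\le|z(\phi(x_\pm))-z(x_\pm)|+C|e(x_\pm)|\le C\varepsilon .
\]
Thus $\delta(x_\pm)\le C\varepsilon\lambda^{-k}$. Now apply Lemma~\ref{lem:tube} with $r=\lambda^{k+1}$. Since $\varepsilon=\Lambda\lambda^{2k+1}$, we have $2\varepsilon\le r$ for small $\eta$, and
\[
\delta(x)\le C\big(\varepsilon\lambda^{-k}+\Lambda\lambda^{k+1}\big)\le C\Lambda\,\eta^{(k+1)/(2k+1)}.\qedhere
\]
\end{proof}

We prove density in the two settings at once, working with the unnormalized tuple $\rho_j=e^{u_j}$. In the \emph{static setting}, the parameter is $u=(u_1,\dots,u_m)\in E=C^\infty(M,\R^m)$. In the \emph{dynamic setting}, we fix an admissible $h$ and write $T=h^{-1}$. The parameter is then $u\in E=C^\infty(M,\R)$, and \eqref{eq:orbit} reads
\begin{equation}\label{eq:uj}
u_j=u\circ T^{j-1}+\log J_{T^{j-1}} .
\end{equation}
In both settings $E$ is a Fr\'echet space, and $Y$ is a continuous affine function of $u$.

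Call $(x_1,\dots,x_\nu)\in M^\nu$ \emph{free} if the $x_i$ are distinct in the static setting, and if the $\nu m$ points $T^jx_i$, $0\le j<m$, are distinct in the dynamic setting. Free tuples form an open set. At a free tuple, the jets of $Y$ of any finite order can be prescribed arbitrarily by the choice of $u$. The usual proof of the multijet transversality theorem \cite{GG} therefore applies.

\begin{lemma}\label{lem:jets}
Let $W$ be a submanifold of the space of $\nu$-tuples of $s$-jets of maps $M\to\R^n$ based at free tuples. For a residual set of $u\in E$, the map $(x_i)_i\mapsto(j^sY(x_i))_i$ is transverse to $W$. In particular, it misses $W$ if $\operatorname{codim}W>\nu d$.
\end{lemma}

\begin{proof}
Cover $W$ by countably many compact subsets, and let $W'$ be one of them. Its base points form a compact set $K$, so transversality at the points of $W'$ is an open condition on $u$. By compactness, there is a finite-dimensional subspace $E_0\subset E$ such that adding elements of $E_0$ to $u$ produces all values of the jets at each tuple near $K$. Theorem~\ref{thm:param}, applied to the family $u+E_0$, shows that the condition is dense. Take the countable intersection.
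\end{proof}

\begin{lemma}\label{lem:dense}
In both settings, a dense set of $u\in E$ satisfies \textup{(A)} and \textup{(B2)}, and also \textup{(B1)} and \textup{(B3)} if $m\ge\thr$.
\end{lemma}

\begin{proof}
By Baire's theorem, it suffices to obtain each property on a residual set.

\emph{Step 1: points that are not free are regular.} This concerns only the dynamic setting, and we adapt an argument of Takens \cite{takens}. There are finitely many such points. Let $x$ be one, with minimal period $p<m$, and put $A=d(T^p)_x$. Regularity of $x$ is the nonvanishing of a polynomial in finitely many continuous linear functionals of $u$. It is therefore open and dense once it holds for one $u$.

Let $\psi=u\circ T-u+\log J_T$. By \eqref{eq:uj} and the chain rule, $u_{j+2}-u_{j+1}=\psi\circ T^j$, as observed in \cite{BY}. So the rows of $dY_x$ span the same space as the covectors $\xi_j=d(\psi\circ T^j)_x$, $0\le j<n$. These satisfy $\xi_{j+p}=\xi_jA$.

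Put $\alpha_i=d(u\circ T^i)_x$. The covectors $\alpha_0,\dots,\alpha_{p-1}$ are arbitrary, $\alpha_p=\alpha_0A$, and $\xi_i$ equals $\alpha_{i+1}-\alpha_i$ plus a term independent of $u$. Since $1$ is not an eigenvalue of $A$, the covectors $\xi_0,\dots,\xi_{p-1}$ are arbitrary too. Since the eigenvalues are distinct, $A$ has a cyclic covector $\xi$. Let $n_i$ be the number of $j\in\{0,\dots,n-1\}$ congruent to $i$ modulo $p$, and choose $\xi_i=\xi A^{n_0+\dots+n_{i-1}}$ for $0\le i<p$. Then $\xi_0,\dots,\xi_{n-1}$ is a reordering of $\xi,\xi A,\dots,\xi A^{n-1}$. These span $T_x^*M$ because $n\ge d$.

\emph{Step 2: conditions \textup{(B1)} and \textup{(B2)}.} By Step~1 and Lemma~\ref{lem:jets}, $Y$ is transverse for a residual set of $u$. Consider next the $(d+1)$-tuples of singular $1$-jets with a common value in $\R^n$. They form a finite union of submanifolds of codimension at least $nd+(d+1)q>d(d+1)$. So, residually, no fiber of $Y$ contains a free $(d+1)$-tuple of singular points. Any infinite set contains a free $(d+1)$-tuple, because each successive choice excludes only finitely many points. Hence each fiber contains finitely many singular points.

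In a box, $Y$ is constant on any vertical segment of singular points, so no such segment exists. Therefore $M\setminus\Omega$ is exactly the set where the corank is at least two. This closed set is a finite union of submanifolds of codimension at least $2(q+1)\ge4$. It disconnects no component of $M$, which gives (B2). If $m\ge\thr$, it is empty by \eqref{eq:count}, which gives (B1).

\emph{Step 3: condition \textup{(B3)}.} Let $m\ge\thr$. Split the components of $Y$ in any way as $(y,z)\in\R^{d-1}\times\R^q$. Consider the $(k+1)$-jets for which $dy$ has rank $d-1$ and the derivatives of $z$ of orders $1,\dots,k+1$ along the level curve of $y$ vanish. Given the jet of $y$, these are $(k+1)q$ independent linear conditions on the jet of $z$. They define a submanifold of codimension $(k+1)q>d$, which is residually avoided at free points. Together with Steps~1 and~2, this gives (B3).

\emph{Step 4: condition \textup{(A)}.} Having an anchor in a given component is an open condition, so we need only show that it is dense. By Step~2, we may start with $u$ for which regular points are dense. Choose a regular point $x$ in the component, and a small neighborhood $U$ whose closure is embedded by $Y$.

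In the dynamic setting we take more care. Choose $x$ not of period at most $2m$. For $1\le j<m$, the affine function $u\mapsto Y_1(h^jx)-Y_1(x)$ is not constant, since $u(h^jx)$ enters it with coefficient $1$. After a small perturbation, all these functions are nonzero. Shrink $U$ so that the sets $h^j(\overline U)$, $0\le j<m$, are disjoint, and so that $Y(x)\notin Y(h^j(\overline U))$ for $1\le j<m$.

Let $\chi$ be smooth and supported in $U$, with $\chi(x)=0$. Add $\tau\chi$ to $u_1$ in the static setting, and to $u$ in the dynamic setting. On $U$ this changes only $Y_1$, by $\tau\chi$. For small $\tau$, the fiber of $Y$ through $x$ is unchanged, and so is $\omega$ at its points other than $x$. On this fiber $\omega$ takes countably many values, because it vanishes at singular points, and regular points are isolated in the fiber.

The covectors $dY_2,\dots,dY_n$ at $x$ have rank at least $d-1$. Choose $d\chi_x$ to complete $d-1$ of them to a basis. By the Cauchy--Binet formula, $\omega(x)^2$ is then a polynomial of degree two in $\tau$. So $x$ is an anchor for all but countably many small $\tau$.
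\end{proof}

We turn to the lower bounds. They come from divergence-free fields that the data barely detect.

\begin{lemma}\label{lem:fields}
Let the tuple be smooth, with any $m\ge1$. Let $(y,t)\in\R^{d-1}\times\R$ denote smooth local coordinates centered at a point.
\begin{enumerate}
\item[(a)] If $\partial_tY=\partial_{y_1}Y=0$ near $0$, then \textup{(K1)} and \textup{(K2)} fail.
\item[(b)] If $\partial_tY(0)=\partial_{y_1}Y(0)=0$, then \textup{(S1)} and \textup{(S2)} fail for $\theta>1/2$.
\item[(c)] If $j\ge1$ and $\partial_t^iY(0)=0$ for $1\le i\le j$, then \textup{(S1)} and \textup{(S2)} fail for $\theta>(j+1)/(2j+1)$.
\item[(d)] If $m\le d$, then \textup{(K1)} and \textup{(K2)} fail.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu=a\,\mathrm dy\,\mathrm dt$, and fix a nonzero smooth function $H_0$ supported in the unit ball. For small $0<r\le\lambda$, put
\[
H(y,t)=r^2H_0(y/r,t/\lambda),\qquad v=a^{-1}\big(\partial_{y_1}H\,\partial_t-\partial_tH\,\partial_{y_1}\big).
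\]
Then $\dv(\rho_mv)=0$, $\|v\|_{C^1}\le C$ and $\|v\|_\infty\ge cr$. By \eqref{eq:div},
\[
\Delta(v)\le C\sup_{|y|\le r,\ |t|\le\lambda}\Big(r|\partial_tY|+\frac{r^2}{\lambda}|\partial_{y_1}Y|\Big).
\]
In case (a), $\Delta(v)=0$. In case (b), the choice $\lambda=r$ gives $\Delta(v)\le Cr^2$. In case (c), $|\partial_tY|\le C(|y|+|t|^j)$, and the choice $\lambda=r^{1/(j+1)}$ gives $\Delta(v)\le Cr^{(2j+1)/(j+1)}$. Letting $r\to0$ proves the claims about vector fields.

For maps, let $\phi_\tau$ be the flow of $v$. We have $|\phi_\tau(x)-x-\tau v(x)|\le C\tau^2\|v\|_\infty$. So for a small $\tau>0$ independent of $r$ and $\lambda$, we get $\|\phi_\tau-\id\|_\infty\ge cr$. Fix a smooth diffeomorphism $g:M\to N$, and put $f=g\circ\phi_\tau$. By Gr\"onwall's inequality, $f$ and $g$ lie in a fixed $\Diff^1_L(M,N)$. Also $\|f-g\|_\infty\ge cr$, while \eqref{eq:cov} and \eqref{eq:liouville} give $\Delta(f,g)\le C\Delta(v)$. This proves (a)--(c).

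For (d), suppose first that the maximal rank of $dY$ is at most $d-2$. Then the constant rank theorem reduces the claim to (a). Otherwise $n=d-1$ and the image of $Y$ has interior. Sard's theorem gives a regular value with a nonempty fiber. A component of that fiber is a circle, and near it $Y$ is the projection $V\times\mathbb S^1\to V$, $(y,t)\mapsto y$. Take $v=\chi(y)a^{-1}\partial_t$ with a bump function $\chi$. This is a localized Nambu field \cite{nambu}. It satisfies $\Delta(v)=0$, and its flow preserves every $\rho_j$.
\end{proof}

The singularities in (b) and (c) can be made persistent. The second model below is Morin's normal form \cite{morin}.

\begin{lemma}\label{lem:models}
Let $m>d$, and let $U\subset\R^d$ be an open ball centered at $0$.
\begin{enumerate}
\item[(i)] If $2(q+1)\le d$, there is a polynomial map $Y^0:\R^d\to\R^n$ such that every smooth $Y$ that is $C^1$-close to $Y^0$ on $U$ has a point of corank two in $U$.
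\item[(ii)] If $j\ge1$ and $jq\le d$, there is a polynomial map $Y^0$ such that every smooth $Y$ that is $C^j$-close to $Y^0$ on $U$ has a box in $U$ containing a point where $\partial_t^iY=0$ for $1\le i\le j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Use coordinates $(y,t_1,t_2)$ with $y\in\R^{d-2}$, and label $2q$ of the $y$-coordinates as $y_{\alpha i}$. Let $Y^0=(y,z)$, where
\[
z_\alpha=y_{\alpha1}t_1+y_{\alpha2}t_2\quad(1\le\alpha\le q),\qquad z_{q+1}=t_1^2+t_2^2 .
\]
The map $G=(\partial_{t_i}z_\alpha)_{i,\alpha}$ is a linear surjection onto $\R^{2(q+1)}$. For $Y$ close to $Y^0$, use its first $d-2$ components together with $t_1,t_2$ as coordinates. The corresponding map $G$ is uniformly close to the original one near $0$. By Theorem~\ref{thm:PM} it has a zero, and there $\partial_{t_1}Y=\partial_{t_2}Y=0$.

(ii) Use coordinates $(y,t)$ with $y\in\R^{d-1}$. Let $Y^0=(y,z)$, where $z_\alpha=\sum_{i=1}^jx_{\alpha i}t^i$ for $1\le\alpha\le q$. Here $x_{qj}=t$, and the other $jq-1$ symbols $x_{\alpha i}$ are distinct $y$-coordinates. The map $G=(\partial_t^iz_\alpha)_{i\le j,\,\alpha\le q}$ vanishes at $0$. There the differential of its $(i,\alpha)$ component is a nonzero multiple of $dx_{\alpha i}$, so $G$ is a submersion. For $Y$ that is $C^j$-close to $Y^0$, the map $G$ computed in the perturbed box is uniformly close to this one. It therefore has a zero.
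\end{proof}

We can now prove the main results.

\begin{proof}[Proof of Theorems~\ref{thm1}(i) and~\ref{thm2}(i)]
The set $\bD$ defined by \eqref{eq:D} is open by Lemma~\ref{lem:open}. It is dense by Lemma~\ref{lem:dense}, because normalizing the $e^{u_j}$ maps $E$ continuously onto the smooth tuples. Fix a tuple in $\bD$. Lemma~\ref{lem:unique}, applied to $g^{-1}\circ f$, gives (K1) for homeomorphisms.

Let $f,g\in\Diff^1_L(M,N)$, so that $\phi=g^{-1}\circ f\in\Diff^1_{L^2}(M,M)$. The pushforward densities are bounded below in terms of $L$, and so \eqref{eq:cov} gives $\varepsilon\le C\Delta(f,g)$. Also $\Lambda\le C$, and $\|f-g\|_\infty=\|g\circ\phi-g\|_\infty\le C\|\delta\|_\infty$. Lemma~\ref{lem:stable} gives (S1).

For (S2) we may take $w=0$. Let $\phi_\tau$ be the flow of $v$. For small $\tau>0$ we have $\phi_\tau\in\Diff^1_2(M,M)$ and $\Lambda\le C\tau\|v\|_{C^1}$, and \eqref{eq:liouville} gives $\varepsilon\le C\tau\Delta(v)$. These constants do not depend on $v$. By Lemma~\ref{lem:stable},
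\[
\|\phi_\tau-\id\|_\infty\le C\tau\,\|v\|_{C^1}^{1-\theta_*}\Delta(v)^{\theta_*}.
\]
Dividing by $\tau$ and letting $\tau\to0$ gives (S2), and hence (K2).
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm1}(ii) and~\ref{thm2}(ii)]
The case $m\le d$ follows from Lemma~\ref{lem:fields}(d), so let $m>d$. Fix a small coordinate ball $U\subset M$. Choose a smooth tuple whose ratio map agrees on $U$, up to an additive constant, with a model from Lemma~\ref{lem:models} specified below. Let $\mathcal O$ be a small $C^\ell$ neighborhood of this tuple. Take any smooth tuple in $\mathcal O$, with ratio map $Y$. We show that it has the required failure, possibly after an arbitrarily $C^\ell$-small smooth change of $Y$ supported in $U$. Up to an additive constant, such a change is realized by changing $u_1,\dots,u_n$ and normalizing. Let $\chi$ be a smooth cutoff on $\R^d$ that equals $1$ near $0$.

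\emph{Case $m<\thr$.} By \eqref{eq:count}, we may use model (i). Then $Y$ has a point of corank two in $U$. Choose coordinates $x=(y,t)$ centered there, with $\partial_tY(0)=\partial_{y_1}Y(0)=0$. For $\ell\ge2$, Lemma~\ref{lem:fields}(b) finishes the proof. For $\ell=1$, replace $Y$ by
\begin{equation}\label{eq:flatten}
Y(x)-\chi(x/r)\big(Y(x)-Y(0)-dY_0\,x\big).
\end{equation}
The change is $O(r)$ in $C^1$, and the new map equals $Y(0)+dY_0\,x$ near $0$. So Lemma~\ref{lem:fields}(a) applies.

\emph{Case $m\ge\thr$ and $\theta_*<1$.} Here $k\ge1$. Use model (ii) with $j=\min(k,\ell)$, and center the coordinates of the box at the point it provides. If $\ell>k$, Lemma~\ref{lem:fields}(c) with $j=k$ finishes the proof. If $\ell\le k$, then $Y(0,t)-Y(0,0)$ is smooth and $O(|t|^{\ell+1})$. Replace $Y$ by
\[
Y(y,t)-\chi(y/r,t/r)\big(Y(0,t)-Y(0,0)\big).
\]
The change is $O(r)$ in $C^\ell$, and the new map is constant on the $t$-axis near $0$. Lemma~\ref{lem:fields}(c) now applies for every $j$, and excludes every $\theta>1/2$.
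\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm3}]
The tuple \eqref{eq:orbit} depends continuously, in $C^\ell$, on $(\rho_1,h)\in D^\ell_+(M,\R)\times\Diff^{\ell+1}(M,M)$. So the pairs whose tuple lies in $\bD$ form an open set. By Lemma~\ref{lem:dense}, its slice at each admissible $h$ is dense. Admissible maps are dense, and the positive statements follow.

For the negative statements, the case $m\le d$ again follows from Lemma~\ref{lem:fields}(d). For $m>d$, choose a smooth $h$ and a coordinate ball $U$ such that the sets $h^{-j}(\overline U)$, $0\le j<m$, are disjoint. This property persists for nearby $h$. By \eqref{eq:uj}, adding $W_j\circ h^{j-1}$ to $u$ on $h^{1-j}(U)$, for $1\le j\le n$, changes $Y$ on $U$ by exactly $(W_1,\dots,W_n)$. We may therefore choose $\rho_1$ so that $Y$ is the required model on $U$. Let $\mathcal O$ be a small neighborhood of $(\rho_1,h)$.

For a smooth pair in $\mathcal O$, the same formula realizes on $U$ each small change of $Y$ used in the preceding proof, through a $C^\ell$-small change of $\rho_1$. The accompanying changes of $Y$ outside $U$ do not matter, since the hypotheses of Lemma~\ref{lem:fields}(a)--(c) are local.
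\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:CP}]
By \eqref{eq:flatten} and Lemma~\ref{lem:fields}(a), it suffices to show that every smooth $Y:M\to\R^n$ with $n\le6p-2$ has a point of corank at least two. This is a characteristic class obstruction of Thom--Porteous type \cite{porteous}, and we give a direct argument. Appending zero components, we may assume that $n=6p-2$.

Let $\pi:P\to M$ be the bundle of complex lines in $TM\otimes\mathbb C$. Let $\mathcal L$ be the dual of its tautological line bundle, and put $\zeta=c_1(\mathcal L)$. The covectors $dY_j$ and the complex bilinear extension of the metric define a section of $\mathcal L^{\oplus n}\oplus\mathcal L^{\otimes2}$. A zero of this section is a line spanned by $a+ib$, where $a,b\in\ker dY$ are orthogonal and have the same nonzero length. So it suffices to show that the Euler class $2\zeta^{6p-1}$ is nonzero.

The projective bundle relation \cite[Section~20]{bott} gives $\pi_*\sum_i\zeta^i=c(TM\otimes\mathbb C)^{-1}$. If $\alpha$ generates $H^2(M)$, this class is $(1-\alpha^2)^{-(2p+1)}$. The fibers of $\pi$ have complex dimension $4p-1$, so
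\[
\pi_*\zeta^{6p-1}=\binom{3p}{p}\alpha^{2p}\ne0 .\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:applications}}

\begin{proof}[Proof of Corollary~\ref{cor:W1}]
The function $F=f_\#\rho_j-g_\#\rho_j$ has $C^1$ norm bounded in terms of $L$. Let $|F|$ attain its maximum $A$ at $x_0$. On a ball of radius $cA$ around $x_0$, the function $F$ has constant sign and $|F|\ge A/2$. Testing against the $1$-Lipschitz function $(cA-\operatorname{dist}(\cdot,x_0))_+$ gives $W_1(f_\#\rho_j,g_\#\rho_j)\ge c'A^{d+2}$. Hence $\Delta(f,g)\le C\mathfrak D(f,g)^{1/(d+2)}$, and (S1) completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:CE}]
Let $h_v$ be the time-$\tau$ map of $v$, so that $\rho^{(v)}(t_j)=(h_v^j)_\#\rho_0$. Consider the pairs $(\rho_0,v)$ for which the tuple $(\rho^{(v)}(t_j))_{0\le j<m}$ lies in $\bD$, with $\ell=1$. For such a pair, equality of the snapshots says that $h_v$ and $h_w$ push this tuple forward to the same measures. So $h_v=h_w$ by (K1). Equality of the time derivatives says that the weighted divergences agree, and so $v=w$ by (K2).

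These pairs form an open set, because $v\mapsto h_v$ is continuous from $\mathfrak X^2(M)$ to $\Diff^2(M,M)$. For density, Lemma~\ref{lem:dense} shows that it suffices to approximate $v$ by smooth fields whose time-$\tau$ map is admissible.

First perturb $v$ so that its zeros are hyperbolic and have distinct eigenvalues. This condition is open, so by Theorem~\ref{thm:KS} we may also assume that $v$ is smooth and that its closed orbits are hyperbolic. There are then countably many closed orbits. For $s>0$ outside a countable set, $s$ is not a rational multiple of any period, and at each zero the numbers $e^{s\lambda}$, with $\lambda$ an eigenvalue, are distinct. The periodic points of the time-$s$ map are then exactly the zeros of $v$, and this map is admissible. It is the time-$\tau$ map of $(s/\tau)v$, and $s$ can be taken arbitrarily close to $\tau$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

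On a closed manifold of dimension $d\ge2$, transport maps and vector fields are identified by a generic tuple of $C^1$ densities exactly when the tuple has at least $\thr$ members. The threshold is the point at which singularities of corank two disappear from the density ratios. The singularities that remain determine the optimal stability exponent, and Lipschitz stability is generic exactly when $m\ge2d+1$. Snapshots of one generic trajectory give the same threshold and exponents as freely chosen densities.

We have not treated manifolds with boundary or densities that vanish, and our stability constants come in part from compactness and are not explicit. The optimal exponents for Wasserstein errors, and the corresponding rates for finitely many samples, are not determined here.

\end{document}
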